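# RFlip: Learning to Play Optimally Against Every Renewal Opponent in the FlipIt Security Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** FlipIt models a long, stealthy contest for control of a resource. Oakley and Oprea proved that their learning strategy QFlip converges to the optimal adaptive strategy against a Periodic opponent. We extend this guarantee to all renewal opponents and determine the best possible rate. Our strategy, RFlip, knows only its own move cost $k$. After $T$ ticks, its expected benefit is within $O((1+k)T^{2/3}\log^2T)$ of that of the best Last Move strategy that knows the opponent's distribution. The constant is absolute, and no assumption is made on the support or moments of the distribution. Against a Periodic opponent worth playing against, RFlip plays exactly optimally after a bounded time. We also prove a lower bound of $\Omega(k^{1/3}T^{2/3})$, so the exponent is optimal for every move cost. At a suitable cost, the exponent cannot be improved even for opponents whose intervals last at most three ticks.

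## 1 Introduction

In the FlipIt game of van Dijk et al. [1], an attacker and a defender repeatedly take a resource from each other, such as a key or a machine. Every move has a cost, and neither player is told when the other moves. A *Last Move* (LM) player learns the time of the opponent's most recent move whenever it moves itself. It must use this feedback both to time its moves and to find out how the opponent behaves.

Oakley and Oprea [2] studied an LM player facing an unknown *renewal* opponent, whose intervals between moves are independent and identically distributed. Their main theorem states that the Q-Learning strategy QFlip, with future discount zero, converges to optimal play when the opponent is Periodic. The theorem gives no rate, and randomized opponents are treated only in experiments.

General renewal opponents raise two difficulties. First, the player does not observe its own gain: if the opponent moves twice between two of its moves, it cannot tell when it lost control. Second, the opponent may mix intervals of very different lengths, so there is no bound on the number of relevant states or on the mixing time.

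We overcome both with a model-based strategy. We measure it by its *regret*, the expected benefit it gives up relative to the best LM strategy designed for the actual opponent. Our contributions are:

- We model FlipIt as a Markov Decision Process (MDP) with one step per move of the opponent, and bound the sensitivity of its optimal policies.
- We propose RFlip and prove that its regret is $O((1+k)T^{2/3}\log^2T)$ at all times and against all renewal opponents (Theorem 1(a)).
- We prove that against period $\delta\ge k+1$, every run of RFlip is exactly optimal after $O(\delta^{3/2})$ ticks (Theorem 1(b)).
- We prove that no strategy improves the exponent $2/3$ (Theorems 2 and 3).

*Paper organization.* Section 2 discusses earlier work and Section 3 defines the game. Section 4 presents the MDP and RFlip. Section 5 proves the upper bounds, Section 6 proves the lower bounds, and Section 7 concludes.

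## 2 Related Work

Van Dijk et al. [1] found the optimal LM strategies against Periodic and Exponential opponents. For other renewal opponents they proposed a Greedy strategy, which needs the opponent's distribution and can be suboptimal. QFlip [2] is the closest work to ours. Greige and Chin [3] replaced its table by a deep network and evaluated the result experimentally.

Regret bounds are known for related timing problems. Zheng et al. [4] study a variant of FlipIt in which each defense restarts the attack, so that a periodic defense is optimal. They obtain logarithmic regret for finitely many periods and $O(T^{2/3})$ for a Lipschitz continuum of periods. Ganesaraman and Kulkarni [5] learn the best fixed block replacement interval. Ortner et al. [6] compete with fully adaptive policies in restless Markov bandits, but they need observed rewards and finite chains, and their bounds depend on mixing times.

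We borrow several ideas. Choosing moves within one interval resembles the inspection problem of Barlow et al. [7]. Planning for a distribution shifted in the stochastic order, and using monotonicity to transfer the guarantee, comes from Guo et al. [8, 9]. Our estimator uses Fenwick's dyadic decomposition [10] and samples fine scales less often, as in multilevel Monte Carlo [11]. The proof of Theorem 3 follows the usual argument for costly information in partial monitoring [12].

We know of no earlier proof that a single LM strategy attains the optimal benefit against all renewal opponents.

## 3 Background on the FlipIt Game

We use the discrete game of [2]. In each tick $t=1,2,\dots$, Player 1 may move and then Player 0 may move. The tick belongs to whoever moved last, so ties go to Player 0. Player 0 starts in control, which we record as a move at $s_0=0$.

Player 1 pays $k>0$ per move, and we write $\kappa=k+1$. Its *benefit* is the number of ticks it owns minus its move costs. Its *loss* $L_T$ after $T$ ticks is $T$ minus its benefit, that is, the number of ticks owned by Player 0 plus the move costs. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

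*Renewal Strategies.* Player 0 moves at ticks $0<s_1<s_2<\cdots$. The lengths $X_i=s_{i+1}-s_i$, $i\ge1$, are independent copies of a positive integer random variable $X$, whose mean may be infinite. The phase $s_1$ is independent of them and has any distribution. The Periodic strategy $\mathcal P_\delta$ has $X=\delta$ and $s_1\le\delta$.

*Adaptive Strategies.* A move of Player 1 at a tick $t\in(s_i,s_{i+1}]$ reveals the *age* $t-s_i$. An LM strategy chooses its moves from this feedback and from private coins. Its regret is
$$R_T=\mathbb E L_T-\inf_\pi\mathbb E L_T^\pi .$$
The infimum is over all LM strategies $\pi$, which may depend on $T$ and on the distributions of $X$ and $s_1$.

*QFlip Strategy.* As specified in [2], QFlip drops out when $k\ge\mathbb EX$, so its guarantee cannot extend to all renewal opponents. For example, let $X=1$ with probability $0.999$ and $X=1001$ otherwise, and let $k=3$. Then $\mathbb EX=2$. Yet moving every 100 ticks earns at least $901/2000-3/100>0.42$ per tick in the long run.

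## 4 A New Adaptive Strategy for FlipIt

### 4.1 Modeling FlipIt as an MDP over Intervals

*Interval $i$* comprises Player 1's moves in $(s_i,s_{i+1}]$ and the ownership of the ticks in $[s_i,s_{i+1})$. For $i\ge1$, let $\mathcal F_i$ be generated by $s_1,\dots,s_i$ and all of Player 1's coins. Then $X_i$ is independent of $\mathcal F_i$.

**Modeling State.** For a set $\sigma$, write $\sigma^+(x)=\min\{t\in\sigma:t>x\}$, with $\min\emptyset=\infty$. Given an LM strategy, let $\sigma_i$ be the set of $x\ge1$ such that it would move at $s_i+x$ if Player 0 never moved after $s_i$. Put $y_i=\min\sigma_i$. Both are $\mathcal F_i$-measurable. Player 1 cannot notice the move at $s_{i+1}$ before its own next move, so
$$\text{loss in interval }i=\min(X_i,y_i)+k\,|\sigma_i\cap[1,X_i]|,\qquad y_{i+1}=\sigma_i^+(X_i)-X_i. \tag{1}$$
We regard $y_i$ as the state and $\sigma_i$ as the action. Player 1 learns $y_i$ at its first move in the interval, before it needs the rest of $\sigma_i$.

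To make the model finite, fix a power of two $H\ge2$ and let $\mathcal X=\{1,\dots,H^2-1\}$. Divide $\mathcal X$ into *blocks* $B_j=[jH,(j+1)H)\cap\mathcal X$ for $0\le j<H$. A *schedule* is a set $\sigma\subseteq\{1,\dots,H^2\}$ that contains all multiples of $H$ in this range. We call these multiples *forced*.

**Modeling Cost.** Take a schedule $\sigma$ with $y=\min\sigma$ and a function $\psi:\{1,\dots,H\}\to\mathbb R$. For $0\le x<H^2$ define
$$c_\sigma(x)=\min(x,y,H-1)+k\,|\sigma\cap[1,x]|,\qquad W_{\sigma,\psi}(x)=x+c_\sigma(x)+\psi(\sigma^+(x)-x).$$
For $x\in\mathcal X$ let $D_{\sigma,\psi}(x)=W_{\sigma,\psi}(x)-W_{\sigma,\psi}(x-1)$. We drop subscripts when they are clear. The term $x$ is the same for all strategies and will make $D$ nonnegative. The cap $H-1$ will decouple the blocks.

A *weight* is a nonincreasing function $S:\mathcal X\to[0,\infty)$, extended by zero to $x\ge H^2$. Write $S[u,v)=S(u)-S(v)$ and
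$$\Phi_S(\sigma,\psi)=\sum_{x\in\mathcal X}S(x)D(x)=\sum_{x\in\mathcal X}S[x,x+1)\,\bigl(W(x)-\psi(y)\bigr). \tag{2}$$
Call $\psi$ *regular* if $\psi(1)=0$ and
$$\psi(v)-k\le\psi(v')\le\psi(v)+(v'-v)\qquad\text{for all }v\le v'.$$
A *plan* for $S$ consists of a regular $\psi$ and schedules $\sigma^1,\dots,\sigma^H$ with two properties. Each $\sigma^y$ minimizes $\Phi_S(\cdot,\psi)$ among schedules with first element $y$, and the minimum is the same for all $y$. Lemma 1 shows that plans exist and that this minimum depends only on $S$. We denote it by $g(S)$.

### 4.2 The RFlip Strategy

The core of RFlip is a procedure $\mathsf{Learn}(T)$ that plays for $T\ge8$ ticks. It sets $\lambda=3\ln T$ and takes $H$ to be the least power of two with $H\ge\max(2,T^{1/3}/\ln T)$.

**Exploration.** A *cell* is a range $I=[u,u+\ell)\subseteq\mathcal X$, where $\ell\in\{1,2,4,\dots,H\}$ and $u$ is a positive multiple of $\ell$. At each tick and for each such $\ell$, Player 1 starts a *test* independently with probability $1/H$. It moves, and so learns the opponent's last move $s_i$ and the age $a$. It then moves at $s_i+u$ and $s_i+u+\ell$, where $u$ is the least multiple of $\ell$ with $u\ge a$. The test *hits* $[u,u+\ell)$ if $X_i$ lies in that range.

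**Value Estimation.** For data from intervals $1,\dots,n$, let $Z_I$ be the number of tests started in them that hit the cell $I$. Put
$$N_j=|\{i\le n:X_i\ge jH\}|\quad(1\le j\le H),\qquad M_0=N_1,\qquad M_j=N_j-N_{j+1}\quad(1\le j<H).$$
Player 1 does not know $n$, and the estimate does not use it.

Let $m_0=1$, and for $j\ge1$ let $m_j$ be the largest power of two not exceeding $j$. The *grid* consists of $H^2$ and the multiples of $m_j$ in each $B_j$. Let $\underline x$ be the largest grid point not exceeding $x$.

For $x\in B_j$, partition $[\underline x,(j+1)H)$ from left to right, always taking the longest cell that starts at the current point. Call this partition $\mathcal C(x)$. Its lengths are strictly increasing powers of two, all at least $m_j$. Hence a member of length $\ell$ lies in $[\underline x,\underline x+2\ell)$. With $b(z)=8\sqrt{\lambda z}+17\lambda$, set
$$U(x)=N_{j+1}+b(M_j)+\sum_{I\in\mathcal C(x)}\frac H{|I|}\bigl(Z_I+b(Z_I)\bigr).$$
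Let $\hat S(x)$ be the minimum of $U(x')$ over $x'\in B_j$ with $x'\le x$, capped at $N_j+1$ if $j\ge1$. Since $\hat S\ge N_{j+1}+1$ on $B_j$, the function $\hat S$ is a weight.

**Algorithm Definition.**

> **Algorithm 1: $\mathsf{Learn}(T)$.** For $T$ ticks, move whenever one of these rules requires it.
>
> 1. *Tests.* Run the tests described above.
> 2. *Updates.* Move at the ticks $t_r=1+r\lceil T/H\rceil$, $r\ge0$. Form $\hat S$ from the intervals $i\ge1$ with $s_{i+1}<t_r$, and choose a plan for $\hat S$.
> 3. *Planned moves.* Begin by moving at multiples of $H$. Suppose a planned move is the first planned move in an interval $i\ge1$ and reveals age $y$. Take the last plan chosen at or before $s_i$. Move at the remaining ages in $\sigma^y$, and then at ages that are further multiples of $H$, until a planned move falls in a later interval.

Planned moves are at most $H$ ticks apart, so $y\le H$. The counts needed at an update are available. A move at $s_i+v$ reveals whether $X_i\ge v$. If that tick is still in the future and interval $i$ has ended, then $X_i<v$.

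> **Algorithm 2: RFlip.** For epochs $e=1,2,\dots$:
>
> 1. *Audit.* Move at every tick until three moves made by Player 0 during this audit have been seen, or $4^e$ ticks have passed.
> 2. *Lock.* If three moves were seen and both gaps equal the same $\delta\ge k+1$, move every $\delta$ ticks until a move reveals an age other than 1.
> 3. *Learn.* Run $\mathsf{Learn}(8^e)$ as a new game, treating earlier moves of Player 0 as a move at its tick 0.

## 5 Theoretical Analysis for Renewal Opponents

**Theorem 1.** *Let $k>0$.*

*(a) Against every renewal opponent and for every $T\ge2$, RFlip has regret*
$$R_T=O\bigl((1+k)\,T^{2/3}\log^2T\bigr).$$

*(b) Against $\mathcal P_\delta$ with $\delta\ge k+1$, after $O(\delta^{3/2})$ ticks every run of RFlip moves one tick after each move of the opponent and at no other time. Moreover, $R_T=O((1+k)\,\delta\log^2\delta)$ for all $T$.*

For integer $k$, the condition in (b) is the condition $k<\delta$ of [2]. When $\delta<k+1$, moving after the opponent has negative benefit $\delta-1-k$ per period.

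We first establish the properties of plans. We then bound the effect on $g$ of rounding and of local errors in the weight, and show that our estimate has errors of this kind. These facts give the regret of $\mathsf{Learn}$, from which the theorem follows.

**Lemma 1.**

*(a) Let $\psi$ be regular and $\sigma$ a schedule. Put $J(x)=\max\{0,\psi(\sigma^+(x)-x)\}$ for $x\in\sigma\cap\mathcal X$, and $J(x)=0$ otherwise. Then $J(x)<\sigma^+(x)-x$ and $0\le D(x)\le2\kappa+J(x)$. Also $\sum_{x\in B_j}D(x)\le3\kappa H$.*

*(b) Every weight has a plan.*

*(c) If a plan for $S$ has value $g$, then $g\le\max_y\Phi_S(\tau^y,\varphi)$ for every function $\varphi$ and all schedules $\tau^y$ with $\min\tau^y=y$. In particular, $g(S)$ is well defined.*

*(d) A plan for $S$ is a plan for every weight obtained by multiplying $S$ by a nonnegative constant on each block.*

*Proof.* (a) Regularity gives $-k\le\psi(v)\le v-1$, and hence the bound on $J$. Let $v=\sigma^+(x)-x$. The increment of $x+\min(x,y,H-1)$ is 1 or 2. The rest of $D(x)$ is $\psi(v)-\psi(v+1)\in[-1,k]$ if $x\notin\sigma$, and $k+\psi(v)\in[0,k+J(x)]$ if $x\in\sigma$. Finally, $J$ sums to at most $H$ on a block.

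(b) Scale $S$ so that $S(1)\le1$, and let $Y\ge0$ be an integer random variable with $\Pr[Y\ge x]=S(x)$ for $x\ge1$. Define
$$(\Gamma\psi)(y)=\min_{\min\sigma=y}\mathbb E\,W_{\sigma,\psi}(Y)=\psi(y)+\min_{\min\sigma=y}\Phi_S(\sigma,\psi).$$
Let $\psi$ be regular. Replacing a first element $y<H$ by $y+1$ raises $W(x)$ by at most 1. For $x<y$ this is regularity. For $x=y$ it follows from $\psi(1)\le k+\psi(v)$. For $x>y$, only $\min(x,y,H-1)$ can grow.

Adding a new, smaller first element raises $W(x)$ by at most $k$. Below the new element this is regularity, and from that element on only the move cost grows.

Thus the continuous map $\psi\mapsto\Gamma\psi-(\Gamma\psi)(1)$ preserves the nonempty compact convex set of regular functions. By Brouwer's theorem it has a fixed point. This function and its minimizing schedules form a plan.

(c) Let $\psi$ belong to the plan, and let $y$ maximize $\psi-\varphi$. The last expression in (2) gives $\Phi_S(\tau^y,\psi)\le\Phi_S(\tau^y,\varphi)$. The left side is at least $g$.

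(d) On $B_j$, the function $D$ depends on $\sigma$ only through $\sigma\cap B_j$. The constraint $\min\sigma=y$ restricts only $\sigma\cap B_0$. So $\sigma^y$ minimizes each block's contribution to $\Phi_S$ separately. The minima for $j\ge1$ do not depend on $y$, and therefore neither does the minimum for $j=0$. Rescaling the blocks preserves these facts. ∎

From now on let
$$\bar X=\min(X,H^2-1),\qquad\mu=\mathbb E\bar X,\qquad S(x)=\Pr[\bar X\ge x],\qquad S'(x)=S(\underline x)\quad(x\in\mathcal X).$$

**Lemma 2.** *We have $S\le S'$, $\sum_xS'(x)\le2\mu$ and $g(S')\le g(S)+2\kappa\mu/H$.*

*Proof.* For $x\in B_j$, let $x'+1$ be the first grid point above $x$. Then $x\le x'<x+m_j\le2x$, and $S'(v)=\Pr[\bar X'\ge v]$. This gives the first two claims.

Take a plan for $S$. Round every element of each of its schedules $\sigma$ up to the grid, obtaining $\sigma'$. Elements up to $H$ do not change. So the first element is kept, and $W_{\sigma'}(x')=W_\sigma(x)$ on $B_0$.

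For $x\in B_j$ with $j\ge1$, we have $|\sigma'\cap[1,x']|\le|\sigma\cap[1,x]|$ and $\sigma'^+(x')-x'\le\sigma^+(x)-x+m_j$. Regularity gives
$$W_{\sigma'}(x')\le W_\sigma(x)+k+2m_j\le W_\sigma(x)+2\kappa x/H.$$
Take expectations and apply Lemma 1(c). ∎

The next lemma is the reason the bound does not depend on the opponent. The increment $D$ can be of order $H$ at a scheduled move, but optimality forces the opponent to be unlikely to move just afterwards.

**Lemma 3.** *Let $Q$ be a weight with $Q(1)=1$ and $\sum_xQ(x)=\mu_Q$. Let $\psi$ and $\sigma$ belong to a plan for $Q$. For every integer $w\ge1$,*
$$\sum_{x\in\mathcal X,\ x\le wH}D(x)\sqrt{Q[x,x+w)}=O\bigl(\kappa\sqrt{w\mu_Q}\,\log H\bigr).$$

*Proof.* Let $Y$ satisfy $\Pr[Y\ge x]=Q(x)$, so that $\mathbb EY=\mu_Q\ge1$. Put $q(x)=Q[x,x+w)$. Then $\sum_xx\,q(x)\le w\mu_Q$, and Cauchy–Schwarz gives $\sum_x\sqrt{q(x)}=O(\sqrt{w\mu_Q\log H})$. By Lemma 1(a), it remains to bound $\sum_tJ(t)\sqrt{q(t)}$ over $t\in\sigma\cap\mathcal X$ with $t\le wH$. Write $t^-$ and $t^+$ for the neighbors of $t$ in $\sigma$.

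*Exchange inequalities.* Let $v$ be an integer with $1\le v\le J(t)$, so that $t+v<t^+$. For $x\in[t,t+v)$, regularity gives
$$\psi(t^+-x)-\psi(t+v-x)\ge J(t)-(x-t)-(t+v-x)=J(t)-v.$$
Inserting $t+v$ into $\sigma$ therefore lowers $W$ by at least $J(t)-v$ on $[t,t+v)$, and raises it by $k$ from $t+v$ on. Since $\sigma$ is optimal,
$$(J(t)-v)\,Q[t,t+v)\le k\,Q(t+v). \tag{3}$$
If $t$ is neither first nor forced, we may instead replace $t$ by $t+v$. This gives at least the same decrease on $[t,t+v)$, raises $W$ by at most $v$ on $[t^-,t)$, and changes nothing else. Hence $(J(t)-v)\,Q[t,t+v)\le v\,Q[t^-,t)$, and so
$$J(t)\,Q[t,t+v)\le v\,Q[t^-,t^+). \tag{4}$$

*A single move.* By (3) with $v=w$, or trivially if $J(t)<w$,
$$J(t)q(t)\le w\,q(t)+kQ(t)\le\kappa w\,Q(t). \tag{5}$$
If $J(t)\ge2$, apply (3) with $v=\lfloor J(t)/2\rfloor$. Since $\mu_Q\ge(t+v)Q(t+v)$, we get
$$J(t)Q(t)\le(2k+J(t))\,Q(t+v)\le2\kappa\mu_Q.$$
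The bound $J(t)Q(t)\le2\kappa\mu_Q$ also holds if $J(t)<2$. With (5), every move satisfies $J(t)\sqrt{q(t)}\le\kappa\sqrt{2w\mu_Q}$. This handles the $O(\log H)$ moves for which $t$ is first, or $t>2t^-$, or $t^+>2t$.

*The remaining moves.* These satisfy
$$\sum_t\frac{J(t)}t\le\sum_t\frac{t^+-t}t\le2\sum_{x\in\mathcal X}\frac1x=O(\log H).$$
By Cauchy–Schwarz, it suffices to prove $\sum_tt\,J(t)q(t)=O(\kappa w\mu_Q)$. We split this sum into three parts.

*Case 1: $J(t)\le w$.* Within any $w$ consecutive ages, these values of $J$ sum to at most $2w$, since each except the last is bounded by the gap that follows it. Their contribution is at most $\mathbb E\bigl[Y\sum_{Y-w<t\le Y}J(t)\bigr]\le2w\mu_Q$.

*Case 2: $J(t)>w$ and $t$ is not forced.* By (4) and $t\le2t^-$, the contribution is at most $2w\sum_t\mathbb E[Y;\,t^-\le Y<t^+]\le4w\mu_Q$.

*Case 3: $J(t)>w$ and $t$ is forced.* The ranges $[t,t+w)$ are disjoint, so $\sum_tt\,q(t)\le\mu_Q$. By (5) and $t\le wH$, the contribution is at most $w\mu_Q+kwH\sum_{j\ge1}Q(jH)\le\kappa w\mu_Q$. ∎

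Put $\theta_0=\Pr[X\ge H]$, and $\theta_j=\Pr[X\in B_j]$ for $j\ge1$. For the analysis, we draw test coins at all ticks $t\ge1$, so that $\hat S$ is defined for every $n$.

**Lemma 4.** *With probability $1-O(1/T)$, the following holds for all $1\le n\le T$. Multiplying the estimate $\hat S$ from $n$ intervals by a nonnegative constant on each block gives a weight $\tilde S$ such that, for $x\in B_j$,*
$$0\le\tilde S(x)-S'(x)=O\Biggl(\sqrt{\frac{\lambda\theta_j}n}+\sum_{\ell}\sqrt{\frac{\lambda H\,S'[x,x+2\ell)}{\ell n}}+\frac{\lambda H}{m_jn}\Biggr). \tag{6}$$
*The sum is over powers of two $\ell\in[m_j,H]$.*

*Proof.* Let $p(x)=\Pr[X\ge x]$. On blocks with $p(jH)=0$, take $\tilde S=0$. On the others put $\tilde S=\hat S/\nu_j$, where
$$n_0=\nu_0=n,\qquad n_j=\frac{N_j}{p(jH)},\qquad\nu_j=\frac{N_j+1}{p(jH)}\quad(j\ge1).$$

By Bernstein's inequality, a binomial variable $Z$ with mean $m$ satisfies $|Z-m|\le\sqrt{2\lambda m}+\lambda$ except with probability $2e^{-\lambda}$. This implies $|\sqrt Z-\sqrt m|\le2\sqrt\lambda$. We apply it to the following variables.

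- Each $N_j$ is binomial with mean $np(jH)$.
- The count $M_j$ is binomial with mean $n_j\theta_j$. For a cell $I\subseteq B_j$, the count $C_I=|\{i\le n:X_i\in I\}|$ is binomial with mean $n_j\Pr[X\in I]$. For $j\ge1$, both statements are conditional on $N_j$.
- Given all moves of Player 0, $Z_I$ is binomial with mean $|I|C_I/H$. Indeed, if $X_i\in I=[u,u+\ell)$, the tests in interval $i$ that hit $I$ are those of length $\ell$ started at the ages $u-\ell+1,\dots,u$.

There are $O(TH^2)=O(T^2)$ variables in all, so every bound holds with probability $1-O(1/T)$. Assume this event. The pairs
$$(Z,m)=(M_j,\ n_j\theta_j)\qquad\text{and}\qquad(Z,m)=\bigl(Z_I,\ |I|\,n_j\Pr[X\in I]/H\bigr)$$
then satisfy $|\sqrt Z-\sqrt m|\le4\sqrt\lambda$. Consequently $|Z-m|\le b(Z)-1$ and $b(Z)=O(\sqrt{\lambda m}+\lambda)$.

For every $j$ we have $|N_{j+1}-n_jp((j+1)H)|=|M_j-n_j\theta_j|$. Also $S'(x)=p((j+1)H)+\sum_{I\in\mathcal C(x)}\Pr[X\in I]$. It follows that
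$$1\le U(x)-n_jS'(x)=O\Biggl(\sqrt{\lambda n_j\theta_j}+\sum_{I\in\mathcal C(x)}\sqrt{\frac{\lambda Hn_j\Pr[X\in I]}{|I|}}+\frac{\lambda H}{m_j}\Biggr). \tag{7}$$

The lower bound gives $U\ge\nu_jS'$ on $B_j$. Running minima and the cap $N_j+1=\nu_jp(jH)$ preserve this inequality, so $\tilde S\ge S'$. For $j\ge1$, the cap also gives $\tilde S(jH)\le p(jH)\le\tilde S(jH-1)$. Thus $\tilde S$ is a weight.

For the upper bound, first suppose that $j\ge1$ and $np(jH)<16\lambda$. Then $\tilde S\le16\lambda/n$ on $B_j$, and (6) holds. Otherwise $\nu_j\ge n/4$, by the bound on $N_j$ when $j\ge1$. Divide (7) by $\nu_j$ and use $n_j\le\nu_j$. A cell $I\in\mathcal C(x)$ has grid endpoints in $[\underline x,\,x+2|I|]$, so $\Pr[X\in I]\le S'[x,x+2|I|)$. This gives (6). ∎

**Lemma 5.** *On the event of Lemma 4, every plan $(\psi,\sigma^y)$ for the estimate from $n$ intervals satisfies $\Phi_S(\sigma^y,\psi)\le g(S)+\Delta(n)$ for all $y$, where*
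$$\Delta(n)=O(\kappa)\Bigl(\frac\mu H+\lambda^{5/2}\sqrt{\frac{H\mu}n}+\frac{\lambda^2H^2}n\Bigr).$$

*Proof.* By Lemma 1(d), it is a plan for $\tilde S$. Since $D\ge0$ and $S\le\tilde S$, we have $\Phi_S(\sigma^y,\psi)\le g(\tilde S)$. Now take a plan for $S'$, with increments $D'_y$. Lemma 1(c) gives
$$g(\tilde S)\le g(S')+\max_y\sum_x\bigl(\tilde S(x)-S'(x)\bigr)D'_y(x).$$
Lemma 2 bounds $g(S')$. We treat the three terms of (6) in turn.

For the first, $\sum_j\max(1,j)\,\theta_j\le2\mu/H$, so $\sum_j\sqrt{\theta_j}=O(\sqrt{\lambda\mu/H})$ by Cauchy–Schwarz. By Lemma 1(a), this term contributes $O(\kappa\lambda\sqrt{H\mu/n})$.

For the second, a length $\ell$ occurs at $x\in B_j$ only if $\ell\ge m_j$, which implies $x<2\ell H$. Apply Lemma 3 with $Q=S'$ and $w=2\ell$. Each of the $O(\lambda)$ lengths contributes $O(\kappa\lambda^{3/2}\sqrt{H\mu/n})$.

The third contributes $O(\kappa\lambda H^2/n)\sum_j1/m_j=O(\kappa\lambda^2H^2/n)$. ∎

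**Lemma 6.** *Against every renewal opponent, $\mathsf{Learn}(T)$ has regret $O(\kappa T^{2/3}\log^2T)$ at every horizon $T'\le T$.*

*Proof.* Let $K=|\{i\ge1:s_i\le T'\}|$, $\bar X_i=\min(X_i,H^2-1)$ and $A=\kappa\lambda(T/H+H^2)$. Since $\{i\le K\}\in\mathcal F_i$,
$$\mu\,\mathbb EK=\mathbb E\sum_{i\le K}\bar X_i\le T+H^2=O(T). \tag{8}$$

*Telescoping.* Consider $\mathcal F_i$-measurable sets $\sigma_i$ that obey the recursion in (1) and whose restrictions to $[1,H^2]$ are schedules. For $\mathcal F_i$-measurable regular functions $\psi_i$, put $Y_i=W_{\sigma_i,\psi_i}(\bar X_i)-\psi_i(y_i)$. Then $Y_i\ge0$ and $\mathbb E[Y_i\mid\mathcal F_i]=\Phi_S(\sigma_i,\psi_i)$. The $\psi$ terms telescope except when $X_i\ge H^2$. So, over any run of consecutive intervals with the same $\psi_i$,
$$\sum_iY_i=\sum_i\bigl(\bar X_i+c_{\sigma_i}(\bar X_i)\bigr)+O(\kappa H)\bigl(1+|\{i:X_i\ge H^2\}|\bigr). \tag{9}$$
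At most $1+T/H^2$ intervals $i\le K$ have $X_i\ge H^2$.

*The competitor.* Take any LM strategy $\pi$, stopped after $T'$. Add a move whenever the time since the last known move of Player 0 is a multiple of $H$. The original moves are chosen as before, ignoring the extra feedback.

Let $t<t'<t''$ be successive ticks at which the added rule applies. If the last known move is the same at $t'$ and $t''$, then $t''\ge t'+H$. Otherwise the move known at $t''$ was not revealed at $t$. It therefore occurred at or after $t$, and $t''\ge t+H$. Thus $O(T/H)$ moves are added by time $T'$.

The new strategy's sets $\sigma_i$ restrict to schedules. Adding moves never loses a tick, and the part of $c_{\sigma_K}(\bar X_K)$ incurred after $T'$ is at most $\kappa H$. Hence $L^\pi_{T'}\ge\sum_{i\le K}c_{\sigma_i}(\bar X_i)-O(A)$. Apply (9) with $\psi$ from a plan for $S$. Every schedule has $\Phi_S(\sigma,\psi)\ge g(S)$, so
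$$\mathbb EL^\pi_{T'}\ge(g(S)-\mu)\,\mathbb EK-O(A). \tag{10}$$

*The learner.* Now let $\sigma_i$ describe the planned moves of $\mathsf{Learn}$, and let $\psi_i$ belong to the plan they use. The loss exceeds $\sum_{i\le K}c_{\sigma_i}(\bar X_i)$ by at most the sum of the following:

- the cost of tests and updates, which is $O(k\lambda T/H+kH)$ in expectation;
- $H+O(kT/H)$ for interval 0 and for planned moves at ages at least $H^2$;
- one for each $i\le K$ with $X_i\ge H$, because of the cap $H-1$.

There are at most $H$ plans, so (9) gives
$$\mathbb EL_{T'}\le\mathbb E\sum_{i\le K}Y_i-\mu\,\mathbb EK+O(A). \tag{11}$$

Call interval $i$ *fresh* if its plan was formed from $n\ge i/4$ intervals, and *stale* otherwise. This is determined by $\mathcal F_i$. *Round $r$* consists of the intervals $i\le K$ with $t_r\le s_i<t_{r+1}$.

Suppose $a$ intervals $i\ge1$ start before a round. Its plan uses $\max(a-1,0)$ intervals. If it contains a stale interval, then at least $\max(a+1,4a-3)\ge\max(1,2a)$ intervals have started by its end. So only $O(\lambda)$ rounds contain stale intervals. In any round, $\sum\bar X_i\le\lceil T/H\rceil+H^2$. Since $c_\sigma(x)\le\kappa x$, equation (9) bounds the round's $\sum Y_i$ by $O(\kappa(T/H+H^2))$. Stale intervals therefore contribute $O(A)$ to (11).

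For fresh intervals, replace $Y_i$ by its conditional mean $\Phi_S(\sigma_i,\psi_i)$. This is always at most $3\kappa H^2$, so the failure event of Lemma 4 contributes $O(\kappa H^2)$. Otherwise Lemma 5 applies with $n\ge i/4$. Subtracting (10) from (11) and using $g(S)\ge0$, we obtain
$$R_{T'}\le O(A)+O(\kappa)\,\mathbb E\Bigl[\frac{\mu K}H+\lambda^{5/2}\sqrt{H\mu K}+\lambda^3H^2\Bigr].$$
By (8) and Jensen's inequality, this is $O(\kappa)\bigl(\lambda T/H+\lambda^{5/2}\sqrt{HT}+\lambda^3H^2\bigr)$. Substituting $H=\Theta(T^{1/3}/\lambda)$ proves the lemma. ∎

### Proof of Theorem 1

Fix $T$ and an LM competitor, and run both strategies against the same moves of Player 0. We bound the expected difference of their losses over the ticks of epoch $e$ up to $T$.

*Audit.* RFlip loses at most $\kappa4^e$.

*Lock.* Divide the lock into cycles of ticks $s+1,\dots,s+\delta$, where Player 0 moved at $s$. Call a cycle *good* if Player 0's next move is at $s+\delta$, and *bad* otherwise.

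In a good cycle RFlip loses $k+1$. The competitor either does not move and loses $\delta\ge k+1$, or pays at least $k$ and loses the last tick. Good cycles thus add nothing to the regret. In any other cycle, including one cut off by the horizon, RFlip loses at most $\delta+k\le2\cdot4^e$. It loses at most $\kappa$ in the tick that ends the lock.

Let $f_\delta=\Pr[X=\delta]$. A cycle is bad with probability $1-f_\delta$. It ends the lock if its first interval is longer than $\delta$, or if the first is shorter and the second equals $\delta$. This has probability at least $f_\delta(1-f_\delta)$. Cycles are independent, so a lock with period $\delta$ has at most $1/f_\delta$ bad cycles in expectation.

The audit starts such a lock with probability at most $f_\delta^2$. The expected number of bad cycles in the epoch is therefore at most $\sum_\delta f_\delta=1$. Altogether the lock contributes $O(\kappa4^e)$.

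*Learn.* Condition on the history up to the start of this phase. The later moves of Player 0 form a renewal opponent with the same $X$ and a new phase distribution. RFlip loses no more than $\mathsf{Learn}$ would in a new game against this opponent. The competitor's continuation, with a move added at the first tick, is an LM strategy for that game. Its loss there exceeds its actual loss by at most $k$. By Lemma 6, the phase contributes $O(\kappa4^ee^2)$.

Epoch $e$ begins by tick $T$ only if $8^e\le8T$. Summing over these epochs proves (a).

Against $\mathcal P_\delta$ with $\delta\ge k+1$, a lock never ends once it starts. One starts no later than the first epoch with $4^e\ge3\delta+1$. For that epoch, $4^e=O(\delta)$ and $8^e=O(\delta^{3/2})$. Summing the lengths and the regrets up to that point proves (b). ∎

## 6 Lower Bounds for Renewal Opponents

There are two separate obstacles to a smaller exponent. The first is that a distribution may have many features to learn.

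**Theorem 2.** *For every $k>0$ and all sufficiently large $T$, every LM strategy has regret $\Omega(k^{1/3}T^{2/3})$ against some renewal opponent.*

*Proof.* Let $m=2\lceil(T/k)^{1/3}\rceil$, $z=\lceil1100km\rceil$ and $n=\lfloor T/(2mz)\rfloor$. For large $T$ we have $km\ge1$, $n\le m/4$ and $n=\Omega(m)$.

Divide $(mz,2mz]$ into $m$ windows of $z$ ages. Choose one point $a_j$ from each window, uniformly and independently. Let $X$ be uniform on these points, and let $s_1=1$.

A strategy that knows the points moves at tick 2. Each time it sees age 1, it moves at ages $a_1+1,a_2+1,\dots$ until it sees age 1 again. It loses at most $km+1\le2km$ per interval, and at most $2km(2n+3)$ in total.

Now take any strategy and average over the points. For $i\le n-2$ we have $s_{i+2}\le T$. Charge to $i$ the moves in interval $i$ and the ticks lost in interval $i+1$. By (1), at least $\min(z,\sigma_i^+(X_i)-X_i)$ such ticks are lost.

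Condition on $\mathcal F_i$. At least $m/4$ of the first $m/2$ windows contain none of $X_1,\dots,X_{i-1}$. In such a window, $X_i$ equals each age with probability $1/(mz)$.

Suppose $\sigma_i$ has $q$ elements in this window. Each is paid for with probability at least $1/2$. They divide the window into at most $q+1$ runs on which $\sigma_i^+$ is constant. On a run of $r$ ages, the values $\min(z,\sigma_i^+(x)-x)$ sum to at least $r^2/2$. The window therefore contributes at least
$$\frac{kq}2+\frac z{2m(q+1)}\ge\sqrt{kz/m}-\frac k2\ge32k$$
to the expected charge.

The expected loss is thus at least $8km(n-2)$. The average regret is at least $km(4n-22)=\Omega(km^2)$, and some choice of points attains it. ∎

The second obstacle is stealth: the profitable moves may reveal almost nothing about whether playing is worthwhile.

**Theorem 3.** *Let $k=11/14$. For all sufficiently large $T$, every LM strategy has regret $\Omega(T^{2/3})$ against some renewal opponent with $X\in\{1,2,3\}$.*

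*Proof.* For small $|\varepsilon|$, let $X$ and $s_1$ take the values $1,2,3$ with probabilities $\frac13-\varepsilon,\ \frac13,\ \frac13+\varepsilon$. The age is a Markov chain started at 1, with matrix
$$P_\varepsilon=\begin{pmatrix}\frac13-\varepsilon&\frac23+\varepsilon&0\\[2pt]\frac1{2+3\varepsilon}&0&\frac{1+3\varepsilon}{2+3\varepsilon}\\[2pt]1&0&0\end{pmatrix}.$$
A move has *type* $(a,z)$ if it reveals age $a$ and the next move comes $z$ ticks later. For the last move, count the ticks to $T+1$. The expected gain of such a move is $G_\varepsilon(a,z)=\mathbb E[\min(z,X-a)\mid X\ge a]$. Call it *standard* if $a+z=4$. Direct multiplication gives
$$\begin{aligned}P_\varepsilon^3(1,\cdot)&=\bigl(\tfrac{16}{27}+\varepsilon^2-\varepsilon^3,\ \tfrac8{27}+\varepsilon^3,\ \tfrac19-\varepsilon^2\bigr),\\P_\varepsilon^2(2,\cdot)&=\bigl(\tfrac23,\tfrac13,0\bigr),\qquad P_\varepsilon(3,\cdot)=(1,0,0).\end{aligned} \tag{12}$$
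So the feedback after a standard move has no term linear in $\varepsilon$.

*Benefit.* Put $v=(0,6,11)^{\mathsf T}/14$ and
$$A_\varepsilon(a,z)=G_\varepsilon(a,z)-k+v(a)-(P_\varepsilon^zv)(a).$$
By telescoping, the expected benefit is within 1 of the expected sum of $A_\varepsilon$ over all moves. For $z=1,\dots,5$, the vectors $14P_0^zv$ are
$$(4,\tfrac{11}2,0),\quad(5,2,4),\quad(3,\tfrac92,5),\quad(4,4,3),\quad(4,\tfrac72,4).$$
For $a=1,2,3$, the quantity $14(G_0(a,z)-k+v(a))$ is at most $3,2,0$ respectively, with equality for standard moves.

The smallest entry of $P_\varepsilon^zv$ is nondecreasing in $z$. Hence every nonstandard move has $A_0\le-1/28$, and $A_\varepsilon\le-1/56$ for small $|\varepsilon|$, uniformly in $z$. By (12), standard moves have
$$A_\varepsilon(1,3)=2\varepsilon+O(\varepsilon^2),\qquad A_\varepsilon(2,2)=\tfrac34\varepsilon+O(\varepsilon^2),\qquad A_\varepsilon(3,1)=0.$$

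Take $\varepsilon=\pm\eta$ with $\eta=T^{-1/3}$. Under $+\eta$, making standard moves throughout earns $\Omega(\eta T)$, because moves are at most three ticks apart and age 3 is followed by age 1. Under $-\eta$, never moving earns 0.

*Information.* Every row of $P_{\pm\eta}$ puts mass at least $1/4$ on age 1. Both matrices therefore contract total variation by a factor $3/4$, and $P_\eta^z-P_{-\eta}^z=O(\eta)$ uniformly in $z$. These powers have the same zero entries, and their nonzero entries are at least $4^{-3}$. Bounding relative entropy by $\chi^2$, each observation contributes $O(\eta^2)$. By (12), an observation following a standard move contributes only $O(\eta^4)$.

Suppose a strategy has regret at most $cT^{2/3}$ under both signs, where $0<c<1$. Let $V$ count its standard moves with $a\le2$, and let $V'$ count its nonstandard moves. The regret bound under $-\eta$ implies
$$\mathbb E_-V\le(2c+o(1))T,\qquad\mathbb E_-V'\le(56c+o(1))T^{2/3}.$$
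By the chain rule, the relative entropy of its history under $-\eta$ with respect to $+\eta$ is
$$O\bigl(\eta^4T+\eta^2(1+\mathbb E_-V')\bigr)=O(c)+o(1).$$
Since $V\le T$, Pinsker's inequality gives $\mathbb E_+V\le(O(\sqrt c)+o(1))T$. The benefit under $+\eta$ is then at most $3\eta\,\mathbb E_+V+1=(O(\sqrt c)+o(1))T^{2/3}$. The optimum is $\Omega(T^{2/3})$, which is a contradiction for a small enough absolute constant $c$. ∎

## 7 Conclusions

A single LM strategy attains the optimal expected average benefit against all renewal opponents, uniformly and without prior knowledge of them. For each fixed move cost, the minimax regret is $T^{2/3}$ up to a factor $O(\log^2T)$. Against the Periodic opponents of [2] with $\delta\ge k+1$, the same strategy reaches exactly optimal play within a deterministic time.

Our bounds leave open the logarithmic factor and the dependence on $k$, which lies between $k^{1/3}$ and $1+k$. We have not optimized the constants or studied the time needed to compute a plan. It would also be useful to extend the result to continuous time and to learn whether a model-free strategy can achieve the same rate.
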